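\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Second-Order Guarantee\\ for Soft Label PU Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Soft label PU learning evaluates a classifier against soft labels because the true labels are hidden. The main theorem of Lei, Zhao, Deng and Cheng states that, if the expected soft label is within $\epsilon$ of an increasing function of the true class probability, then optimizing the soft label metrics loses only $O(\epsilon^2)$ in the true $TPR$, $FPR$ and $AUC$. We derive all three bounds from one pointwise inequality. The theorem needs a correction, since its printed $FPR$ and $AUC$ constants fail when the class prior is large. We prove the corrected theorem with smaller constants. For a class probability with bounded density, our bounds imply the printed theorem for every prior up to $4/5$, and we show that it is false for every larger prior. Point masses of the class probability at $0$ and $1$ are also treated.
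\end{abstract}

\end{frontmatter}

\section{Introduction}

In positive-unlabeled (PU) learning, the learner sees some confirmed positives and no confirmed negatives \cite{elkan}. Lei, Zhao, Deng and Cheng \cite{lei} attach to each sample a soft label $S\in[0,1]$, and define PU metrics by putting $S$ in place of the true label $Y$ in $TPR$, $FPR$ and $AUC$. Their main guarantee is \cite[Theorem 4]{lei}, which uses their weakest assumption and justifies their learning method. It says that a departure of size $\epsilon$ from monotonicity between $\E[S\mid X]$ and $\E[Y\mid X]$ costs only $O(\epsilon^2)$ in the true metrics.

Their proof compares two optimal classifiers, one for $Y$ and one for $S$. It estimates integrals over the two regions where these classifiers disagree, and then relates the two thresholds in order to bound the size of those regions. The $FPR$ and $AUC$ bounds are asserted without details.

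In this paper, we show that the optimal classifier for $Y$ can be left out altogether. A rule that thresholds $\E[S\mid X]$ also thresholds $\E[Y\mid X]$, except on a narrow band. Measuring $\E[Y\mid X]$ from the center of that band compares the rule, in one line, with every classifier that predicts positive equally often. The $TPR$ and $FPR$ gaps are two normalizations of the resulting quantity, and the $AUC$ gap is a normalization of its average.

We contribute the following.
\begin{itemize}
\item We give a short, self-contained proof of all three bounds (Theorem~\ref{thm:main}). It allows an arbitrary competing classifier and arbitrary tie-breaking.
\item We show that our departures from the printed statement are forced (Theorem~\ref{thm:false}). The $FPR$ and $AUC$ bounds need the factor $1-\PP(Y=1)$ in the denominator, and one degenerate case must be excluded.
\end{itemize}

\section{Related Work}

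\noindent\textbf{Ranking with imperfect labels.}
Class-conditional label noise changes the $AUC$ by an affine map \cite{menon15}, and $AUC$ consistency extends to a class of instance-dependent noise that preserves the order of class probabilities \cite{menon16}. Recent work maximizes the $AUC$ from biased PU data with confidence values \cite{kumagai}, and estimates the optimal $AUC$ from distorted soft labels \cite{ushio}. We know of no proof of \cite[Theorem 4]{lei} other than the original one.

\medskip
\noindent\textbf{Plug-in rules under margin conditions.}
The reason for a second-order loss is well known: a plug-in rule errs only near its threshold, where errors are both rare and cheap. See Audibert and Tsybakov \cite[Eq.~(1.8)]{audibert} for classification, and Cl\'emen\c{c}on and Robbiano \cite{robbiano} for ranking. Cl\'emen\c{c}on and Vayatis \cite{best} give an excess risk formula for classifiers with a fixed rate of positive predictions, and parametrize the $ROC$ curve by this rate. A pairwise formula for the excess ranking risk appears in \cite{ustat}.

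\medskip
\noindent\textbf{Position of this paper.}
Our ingredients are classical, and we prove each one that we use. Lemma~\ref{lem:np} is the Neyman--Pearson lemma \cite{np}. Inequality \eqref{eq:point} is the plug-in argument of \cite{audibert} at a level other than $1/2$. Matching the rates of two classifiers is done in \cite{best,lei}. Formula \eqref{eq:area} is the known relation between the $ROC$ curve and the cumulative accuracy profile \cite{engelmann}, and a form of it is used in \cite{lei} for a different theorem. The simplification comes from centering at the threshold of the soft label rule, which removes the true threshold from the proof, and from reusing the same estimate for the $AUC$.

\section{Problem Statement}

Let $X\in\mathbb{R}^d$ be the feature, $Y\in\{0,1\}$ the true label and $S\in[0,1]$ the soft label. Write
\[
\eta=\E[Y\mid X],\qquad \eta_S=\E[S\mid X],\qquad \pi=\PP(Y=1).
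\]
We take $\pi$ and $\E[S]$ in $(0,1)$, so that the metrics below are defined. Relations between random variables hold almost surely.

A \emph{classifier} $\phi=\phi(X)\in[0,1]$ gives the probability of predicting positive, and its \emph{rate} is $\E[\phi]$. Its true metrics are
\begin{equation}
TPR(\phi)=\frac{\E[Y\phi]}{\E[Y]},\qquad FPR(\phi)=\frac{\E[(1-Y)\phi]}{\E[1-Y]}.
\label{eq:metrics}
\end{equation}
Replacing $Y$ by $S$ gives $TPR_{SPU}$ and $FPR_{SPU}$. A classifier is \emph{on the optimal $ROC_{SPU}$ curve} if no classifier has both a strictly larger $TPR_{SPU}$ and a strictly smaller $FPR_{SPU}$. The optimal $ROC$ curve is defined likewise.

A \emph{threshold rule} of a score $g=g(X)$ is a classifier that equals $1$ on $\{g>T\}$ and $0$ on $\{g<T\}$, for some $T\in[-\infty,\infty]$. For each $q\in[0,1]$ there is one with rate $q$: take $T$ to be a $(1-q)$-quantile of $g$, and use a suitable constant on $\{g=T\}$. Call it $\phi_{g,q}$. These rules increase with $q$, so their metrics are Lipschitz in $q$. They trace the $ROC$ curve of $g$, with the usual linear interpolation across ties, and
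\[
AUC(g)=\int_{q=0}^{1}TPR(\phi_{g,q})\,d\,FPR(\phi_{g,q}).
\]
A score $g$ \emph{attains optimal $ROC_{SPU}$} if every $\phi_{g,q}$ is on the optimal $ROC_{SPU}$ curve.

Randomization serves only to split ties. If $X$ has a density, as in \cite{lei}, then a tie can also be split by a subset of the required probability, so $\{0,1\}$-valued threshold rules exist at every rate.

\section{Analysis of PU metrics}

We first state the guarantee, and then compare it with the version printed in \cite{lei}.

\subsection{Under Noisy Monotonic Expected Label Assumption}

The following two assumptions are the hypotheses of \cite[Theorem 4]{lei}.

\begin{ass}\label{ass:mono}
There are constants $C_h>0$, $\epsilon\ge0$ and a function $h$ on $[0,1]$ with $h'\ge C_h$, such that $|\eta_S-h(\eta)|\le\epsilon$.
\end{ass}

\begin{ass}\label{ass:dens}
There is a constant $M$ such that $\PP(a\le\eta\le b)\le M(b-a)$ whenever $0<a<b<1$.
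\end{ass}

Assumption~\ref{ass:dens} says that $\eta$ has a density bounded by $M$ on $(0,1)$. It permits atoms at $0$ and $1$, which cost a factor of two. Define
\[
\delta=\frac{\epsilon}{C_h},\qquad
K=\begin{cases}M\delta^2&\text{if $\eta$ has no atom},\\ 2M\delta^2&\text{otherwise}.\end{cases}
\]

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:mono} and~\ref{ass:dens} hold. If both $0$ and $1$ are atoms of $\eta$, suppose also that $\delta<1/2$.

(1) For every classifier $\phi$, the optimal $ROC_{SPU}$ curve contains a classifier $\psi$ with the same rate, and every such $\psi$ satisfies
\begin{equation}
TPR(\phi)-TPR(\psi)\le\frac{K}{\pi},\qquad FPR(\psi)-FPR(\phi)\le\frac{K}{1-\pi}.
\label{eq:roc}
\end{equation}

(2) If a score $g^*$ attains optimal $ROC_{SPU}$, then for every score $g$,
\begin{equation}
AUC(g)-AUC(g^*)\le\frac{K}{\pi(1-\pi)}.
\label{eq:auc}
\end{equation}
\end{thm}

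The proof is in \ref{sec:main}.

\subsection{Relation to the printed statement}

In \cite[Theorem 4]{lei}, $\phi$ is on the optimal $ROC$ curve, the claim is that some $\psi$ on the optimal $ROC_{SPU}$ curve is close to it, and the three bounds are
\begin{equation}
\frac{4M\delta^2}{\pi}\ \ (TPR),\qquad \frac{4M\delta^2}{\pi}\ \ (FPR),\qquad \frac{8M\delta^2}{\pi}\ \ (AUC).
\label{eq:printed}
\end{equation}
The $FPR$ bound is obtained there by analogy with the $TPR$ bound. However, $FPR$ is normalized by $1-\pi$. The analogy therefore gives $4M\delta^2/(1-\pi)$, and adding the two bounds gives $4M\delta^2/(\pi(1-\pi))$ for the $AUC$. Theorem~\ref{thm:main} improves all three corrected bounds for every $\pi$, by a factor of four without atoms and a factor of two with atoms.

Theorem~\ref{thm:main} also gives \eqref{eq:printed} exactly as printed whenever $K/(1-\pi)\le4M\delta^2/\pi$. This holds for $\pi\le4/5$ without atoms, and for $\pi\le2/3$ with atoms. The next theorem shows that neither range can be extended, and that the condition on $\delta$ cannot be dropped.

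\begin{thm}\label{thm:false}
Each of the following occurs for a distribution satisfying Assumptions~\ref{ass:mono} and~\ref{ass:dens}, in which $X$ has a density and $\E[S\mid Y=1]>\E[S\mid Y=0]$.

(1) For any given $\pi>4/5$, $\eta$ has no atom, and for some $\phi$ on the optimal $ROC$ curve, no $\psi$ on the optimal $ROC_{SPU}$ curve meets the first two bounds in \eqref{eq:printed}. With a single atom, the same happens for any given $\pi>2/3$.

(2) For $\pi=0.95$, $\eta$ has no atom and the $AUC$ bound in \eqref{eq:printed} fails.

(3) For any given $\pi$, $\eta$ has atoms at $0$ and $1$, $\delta=1/2$, $M$ is arbitrarily small, and the $AUC$ gap is at least $1/4$.
\end{thm}

Thus, outside the degenerate case in (3), Theorem~\ref{thm:main} contains the printed theorem at every prior for which that theorem is true. We do not claim that the constant in \eqref{eq:auc} is optimal. In particular, \eqref{eq:auc} yields the printed $AUC$ bound alone for $\pi\le7/8$ without atoms, and we do not determine the exact prior at which that bound starts to fail.

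\section{Discussion}

We compare our proof with the original one, and with two proofs that can be assembled from the ranking literature. For this comparison, let $\eta$ have no atom.

\subsection{Comparison with the original proof}

Both proofs need the Neyman--Pearson description of the optimal $ROC_{SPU}$ curve. After that, the proof in \cite{lei} centers $\eta$ at the threshold of the true optimal classifier and splits the disagreement region in two. It passes from $\eta$ to $h(\eta)$, subtracts $\eta_S$ using the optimality of the soft label rule, and arrives at a first-order bound times the probability of one region. A second argument compares the two thresholds to bound this probability. All of these steps are replaced here by \eqref{eq:point} and its expectation \eqref{eq:key}.

\subsection{Comparison with general plug-in arguments}

One could start from the excess risk formula of \cite[Proposition 1]{best}. It is also centered at the true threshold, so one must prove the formula and then a comparison between the quantiles of $\eta$ and $\eta_S$. Our proof needs neither step.

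One could also start from the pairwise formula of \cite{ustat}, and note that the values of $\eta$ in a misordered pair differ by at most $2\delta$. This gives the $AUC$ bound with twice our constant. It requires the pairwise representations of the $AUC$ and of its excess, and it leaves part (1) to a separate argument. In our proof, part (2) is the integral of part (1).

\section{Conclusion}

The second-order guarantee for soft label PU learning follows from one pointwise inequality, centered at the threshold of the soft label rule. The argument bounds the $TPR$, $FPR$ and $AUC$ gaps together, and shows how each bound depends on the class prior.

\appendix

\bigskip
\noindent\ref{sec:main} contains the whole proof of the guarantee. \ref{sec:false} contains the counterexamples, which that proof does not use.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\begin{lem}[Neyman--Pearson]\label{lem:np}
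The classifiers on the optimal $ROC_{SPU}$ curve are exactly the threshold rules of $\eta_S$.
\end{lem}

\begin{proof}
Let $\psi$ be a threshold rule of $\eta_S$, whose threshold $T$ we may take in $[0,1]$. For any classifier $\phi$, the variable $D=(\eta_S-T)(\psi-\phi)$ is nonnegative, and
\[
\E[D]=(1-T)\,\E[S(\psi-\phi)]+T\,\E[(1-S)(\phi-\psi)].
\]
The two expectations on the right cannot both be negative, so $\psi$ is on the curve. Conversely, let $\phi$ be on the curve, and choose $\psi$ with the same rate. The two expectations are then equal, and they cannot both be positive. Hence $D=0$, so $\phi=\psi$ outside $\{\eta_S=T\}$.
\end{proof}

\noindent\textbf{Part (1).}
By Lemma~\ref{lem:np}, a classifier $\psi$ on the curve with $\E[\psi]=\E[\phi]$ exists, and any such $\psi$ thresholds $\eta_S$ at some $T\in[0,1]$. Extend $h$ continuously to $\mathbb{R}$ with slope $C_h$ outside $[0,1]$, and put
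\[
c=h^{-1}(T),\qquad B=[c-\delta,\,c+\delta].
\]
If $\eta>c+\delta$, then $\eta_S\ge h(\eta)-\epsilon>T$, so $\psi=1$. If $\eta<c-\delta$, then $\eta_S\le h(\eta)+\epsilon<T$, so $\psi=0$. Therefore
\begin{equation}
(\eta-c)(\phi-\psi)\le|\eta-c|\,I(\eta\in B),
\label{eq:point}
\end{equation}
in which $I$ denotes the indicator. Suppose that $B$ contains no atom of $\eta$. Since $\E[\phi-\psi]=0$,
\begin{equation}
\E[Y(\phi-\psi)]=\E[(\eta-c)(\phi-\psi)]\le M\int_B|u-c|\,du=M\delta^2.
\label{eq:key}
\end{equation}
Otherwise $B$ contains exactly one atom $t$, by the condition on $\delta$. Then \eqref{eq:point} holds with $t$ in place of $c$ and the same $B$. The atom contributes zero, and the bound in \eqref{eq:key} becomes $M\int_B|u-t|\,du\le2M\delta^2$.

In both cases, equality of the rates gives
\[
\E[(1-Y)(\psi-\phi)]=\E[Y(\phi-\psi)]\le K.
\]
Dividing by $\pi$ and by $1-\pi$ gives \eqref{eq:roc}.

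\medskip
\noindent\textbf{Part (2).}
Let $\tau_g(q)=TPR(\phi_{g,q})$, which runs from $0$ to $1$. By \eqref{eq:metrics}, $(1-\pi)FPR(\phi_{g,q})=q-\pi\tau_g(q)$. Hence
\begin{equation}
(1-\pi)AUC(g)=\int_0^1\tau_g\,(dq-\pi\,d\tau_g)=\int_0^1\tau_g(q)\,dq-\frac{\pi}{2}.
\label{eq:area}
\end{equation}
Part (1), with $\phi=\phi_{g,q}$ and $\psi=\phi_{g^*,q}$, gives $\tau_g(q)-\tau_{g^*}(q)\le K/\pi$ for every $q$. Integrating over $q$ gives \eqref{eq:auc}. \qed

\section{Proof of Theorem \ref{thm:false}}\label{sec:false}

Parts (1) and (2) use soft labels that reverse the order of the largest values of $\eta$. Let $1/4\le a\le1-2w<1\le b$, let $X$ be uniform on $[a,b]$, and let $\eta=\min(X,1)$. Define
\[
Z=\begin{cases}\eta&\text{if }\eta<1-2w,\\ (1-w)-w\bigl(\eta-(1-w)\bigr)&\text{if }\eta\ge1-2w,\end{cases}
\qquad S=\frac{YZ}{4\eta}.
\]
Then $S\in[0,1]$, $S$ is positive exactly when $Y=1$, and $\eta_S=Z/4$. Since $|Z-\eta|\le w(1+w)$, the assumptions hold with
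\[
h(u)=u/4,\qquad C_h=1/4,\qquad \delta=w(1+w),\qquad M=1/(b-a).
\]
On $\{\eta\ge1-2w\}$, $Z$ exceeds $1-2w$ and strictly decreases with $\eta$. So a threshold rule $\psi$ of $\eta_S$ with rate $Ms$ accepts all $X$ between $1-2w$ and $1-2w+\min(s,2w)$. Integrating $1-\eta$ over this interval, and writing $x_+=\max(x,0)$, we get
\begin{equation}
\E[(1-Y)\psi]\ge M\Bigl(2w^2-\tfrac12(2w-s)_+^2\Bigr),\qquad \E[Y\psi]\le Ms.
\label{eq:lower}
\end{equation}
By Lemma~\ref{lem:np}, this covers every $\psi$ on the optimal $ROC_{SPU}$ curve.

\medskip
\noindent\textbf{Part (1).}
We let $w\to0$ with $\pi$ fixed. In both examples below, $\phi$ is a threshold rule of $\eta$. It is therefore on the optimal $ROC$ curve, by Lemma~\ref{lem:np} with $Y$ in place of $S$.

For $\pi>4/5$, take $b=1$, $a=2\pi-1$ and $\phi=I(\eta>1-w)$. Then $\E[(1-Y)\phi]=Mw^2/2$ and $\E[Y\phi]=M(w-w^2/2)$. If $\psi$ meets the $TPR$ bound in \eqref{eq:printed}, then \eqref{eq:lower} forces $s\ge w-O(w^2)$, and hence
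\[
FPR(\psi)-FPR(\phi)\ge\frac{M\bigl(w^2-O(w^3)\bigr)}{1-\pi}.
\]
This exceeds $4M\delta^2/\pi$ for small $w$, because $1/(1-\pi)>4/\pi$ and $\delta/w\to1$.

For $\pi>2/3$, take $b=1+2w$, so that $\eta$ has an atom at $1$. Choose $a<1$ with $(1-a)^2=2(1-\pi)(b-a)$, which makes $\E[\eta]=\pi$. This choice is admissible for small $w$, since $a\to2\pi-1\in(1/3,1)$. Let $\phi=I(\eta=1)$. Then $\E[(1-Y)\phi]=0$ and $\E[Y\phi]=2Mw$. The $TPR$ bound now forces $s\ge2w-O(w^2)$, and hence
\[
FPR(\psi)-FPR(\phi)\ge\frac{M\bigl(2w^2-O(w^4)\bigr)}{1-\pi}.
\]
This exceeds $4M\delta^2/\pi$ for small $w$, because $2/(1-\pi)>4/\pi$.

\medskip
\noindent\textbf{Part (2).}
Take $a=0.9$, $b=1$ and $w=0.05$, so that $\pi=0.95$, $M=10$ and $\delta=0.0525$. The score $\eta_S$ attains optimal $ROC_{SPU}$. At rate $q$ it accepts the bottom fraction $q$ of $[0.9,1]$, whereas $\eta$ accepts the top fraction. Thus $\tau_\eta(q)-\tau_{\eta_S}(q)=q(1-q)/(10\pi)$, and \eqref{eq:area} gives
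\[
AUC(\eta)-AUC(\eta_S)=\frac{1}{3\pi}>\frac{0.2205}{\pi}=\frac{8M\delta^2}{\pi}.
\]

\medskip
\noindent\textbf{Part (3).}
Let $0<M\le\min(\pi,1-\pi)/2$, and let $X$ be uniform on $[0,1]$. Choose $\eta=\eta(X)$ to have mass $\pi-M/2$ at $1$, mass $1-\pi-M/2$ at $0$, and density $M$ on $(0,1)$. Put $S=(1+Y-\eta)/2$. Then $\mathrm{Cov}(S,Y)=\E[\eta(1-\eta)]/2>0$, so $\E[S\mid Y=1]>\E[S\mid Y=0]$. Moreover $\eta_S=1/2$, so Assumption~\ref{ass:mono} holds with $h(u)=u$, $C_h=1$ and $\delta=1/2$.

The constant score $\eta_S$ attains optimal $ROC_{SPU}$ and has $AUC$ equal to $1/2$. The threshold rule $I(\eta=1)$ has $FPR=0$ and $TPR=1-M/(2\pi)\ge3/4$. Hence $AUC(\eta)\ge3/4$. \qed

\end{document}
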